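\documentclass{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short hardness proof for profile-based optimal stable matchings\\ in the Roommates problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of the stable roommates problem with incomplete lists may have many stable matchings, and one way to compare them is by their profiles. Simola and Manlove proved that finding a first-choice-maximal, rank-maximal or generous stable matching is NP-hard even if every preference list has at most 3 entries. They proved the same for minimising the number of last choices.

We give a simpler proof of these results. The agents are the directed edges of a graph, and a single formula gives all their preference lists. For a cubic graph, the stable matchings correspond exactly to the independent sets, and a set of size $k$ gives $3k$ first choices. Attaching leaves to the graph and adding an entry to some lists gives the results on last choices and generous matchings.

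The construction also shows that, unless P=NP, the maximum number of first choices cannot be approximated within $N^{1/2-\varepsilon}$ on instances with $N$ agents and lists of length 3, for any fixed $0<\varepsilon<1/2$. This answers a question of Simola and Manlove.
\end{abstract}

\section{Introduction}

In the Stable Roommates problem with Incomplete lists (SRI), each agent ranks some of the other agents as possible partners. The task is to form pairs so that no two agents would both gain by pairing up with each other instead. When there are several ways to do this, we can ask for the best one. We may want as many agents as possible to get their first choice (FC-SRI), and perhaps break ties by second choices, third choices and so on (rank-maximal SRI). Alternatively, we may want as few agents as possible at the worst rank that cannot be avoided (LC-SRI), and break ties by working upwards from there (generous SRI).

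Simola and Manlove \cite{SM} proved that all four problems are NP-hard even when preference lists have length at most 3. Their main reduction replaces each vertex of a cubic graph by a gadget of 18 agents. They check, agent by agent, that two ways of matching a gadget are stable. They then exclude all other ways, using a parity case analysis and the theorem that all stable matchings match the same agents.

In this paper we prove the same theorems with a different reduction. For FC-SRI and rank-maximal SRI it has no gadgets. There is one agent $a$ for each directed edge of the graph, so 3 agents per vertex, and the list of $a$ is
\[
a:\quad f(a)\quad \bar a\quad f^{-1}(a).
\]
Here $\bar a$ is the reverse of $a$, and $f(a)$ is the reverse of the next edge leaving the same vertex as $a$. The proof rests on one observation: in a stable matching, if an edge leaving a vertex gets its first choice, then so does the next one. The correspondence with independent sets follows directly from this, and needs no structural theory of stable matchings. For LC-SRI and generous SRI we apply the same correspondence to a graph with leaves attached, which takes 11 agents per vertex of the original graph.

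In the basic construction, every first choice is due to a vertex of the independent set. We can therefore also deduce that FC-SRI has no constant-factor approximation for lists of length 3, unless P=NP. This was shown in \cite{SM} for unbounded lists and left open there for bounded ones.

Section~\ref{sec:background} discusses earlier work and defines the problems. Section~\ref{sec:hardness} contains the NP-hardness proofs, and Section~\ref{sec:approx} the inapproximability result. We conclude in Section~\ref{sec:future}.

\section{Background}\label{sec:background}

\subsection{Stable Roommates problem}

The problem goes back to Gale and Shapley \cite{GS}, who observed that a stable matching need not exist. Irving \cite{Irving} showed how to find one in polynomial time whenever there is one. The book by Gusfield and Irving \cite{GI} treats incomplete lists and the structure of the set of all stable matchings.

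\subsection{NP-hardness results and approximability}

Feder \cite{Feder} proved that finding an egalitarian stable matching is NP-hard, and Cooper \cite{Cooper} did the same for FC-SRI and for rank-maximal and generous SRI. For lists of length at most 3, Cseh, Irving and Manlove \cite{CIM} settled the egalitarian case, using gadgets for both the vertices and the edges of a cubic graph. Simola and Manlove \cite{SM} then settled the profile-based cases. These two papers are the closest to ours. We start from the same NP-complete problem as they do, in complementary form. In Section~\ref{sec:generous} we also borrow their device of shifting a rank by inserting a partner who can never be obtained.

On the positive side, Cheng and Rosenbaum \cite{CR} recently showed that optimal stable matching is fixed-parameter tractable in a parameter measuring the distance from a stable marriage instance.

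\subsection{Related constructions}

The permutations we use are the standard description of a graph embedded in a surface \cite{MT}. For a cubic graph, our graph of acceptable pairs is known as the leapfrog of the embedding \cite{FP}. Perfect matchings of leapfrog fullerenes have been related to independent sets of faces, in a setting without preferences, by Graver \cite{Graver}. The way in which one change of partner forces the next around a cycle is the mechanism behind Irving's rotations \cite{Irving,GI}. Our proofs use no results about embeddings or rotations.

\subsection{Formal definitions}

We follow the terminology of \cite{SM}.

\subsubsection{General terminology}

\begin{definition}
An instance of SRI is a finite set of agents, each with a strictly ordered list of some of the others. Two agents who list each other form an \emph{acceptable pair}. A \emph{matching} $M$ is a set of disjoint acceptable pairs, and $M(a)$ denotes the partner of $a$. An acceptable pair outside $M$ \emph{blocks} $M$ if each of its members is unmatched or prefers the other member to its partner. A matching is \emph{stable} if no pair blocks it.
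\end{definition}

\begin{definition}
The \emph{profile} of $M$ is $p(M)=\langle p_1,\dots,p_L\rangle$, where $L$ is the length of the longest list and $p_k$ counts the agents matched to their $k^{th}$ choice. The \emph{cost} of $M$ is $\sum_k kp_k$, and its \emph{regret} is the largest $k$ with $p_k>0$. The \emph{minimum regret} $R$ of an instance is the smallest regret of any of its stable matchings.
\end{definition}

\subsubsection{Optimality criteria}

\begin{definition}
Among the stable matchings of an instance, those that maximise $p_1$ are \emph{first-choice-maximal}. Those that lexicographically maximise $\langle p_1,\dots,p_L\rangle$ are \emph{rank-maximal}, and those that lexicographically minimise $\langle p_L,\dots,p_1\rangle$ are \emph{generous}. Those of least cost are \emph{egalitarian}. The problems of finding such matchings are called FC-SRI and rank-maximal, generous and egalitarian SRI.
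\end{definition}

\section{NP-hardness proofs}\label{sec:hardness}

All our results come from one construction, whose stable matchings are determined in Claims~\ref{claim:forward} and~\ref{claim:backward}. Appendix~\ref{app:example} has an example.

\subsection{FC-SRI and rank-maximal SRI with short preference lists}

\begin{definition}
\emph{3-FC-SRI} is FC-SRI restricted to lists of length at most 3. Its decision version \emph{3-FC-DEC-SRI} asks, for such an instance and an integer $K$, whether some stable matching has $p_1\geq K$.
\end{definition}

\begin{theorem}[Theorem 1 of \cite{SM}]\label{thm:fc}
3-FC-DEC-SRI is NP-complete, and so 3-FC-SRI is NP-hard.
\end{theorem}

We reduce from the following problem. All graphs are finite and simple, and a \emph{leaf} is a vertex of degree~1.

\begin{definition}
A set of vertices is \emph{independent} if no two of them are adjacent. \emph{MAX-IS-DEC} asks, for a graph $G$ and an integer $K$, whether $G$ has an independent set of size at least $K$.
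\end{definition}

Vertex cover is NP-complete in cubic graphs \cite{GJS,MS} (see also \cite[Appendix B]{CR}). Independent sets are the complements of vertex covers, so MAX-IS-DEC is NP-complete in cubic graphs too.

\paragraph{The construction.}
Let $G$ be any graph. Each edge $\{u,v\}$ gives two \emph{arcs}, $(u,v)$ and $(v,u)$. The arc $a=(u,v)$ has \emph{tail} $u$, \emph{head} $v$ and \emph{reverse} $\bar a=(v,u)$. For each vertex, put the arcs with that tail in an arbitrary cyclic order, and let $\sigma(a)$ be the arc that follows $a$. Define
\[
f(a)=\overline{\sigma(a)}.
\]
Then $f$ is a permutation of the arcs which, for every vertex $u$, maps the arcs with tail $u$ onto the arcs with head $u$. The instance $I(G)$ has the arcs as its agents, with the lists
\[
a:\quad f(a)\quad \bar a\quad f^{-1}(a).
\]
The first entry repeats $\bar a$ exactly when the tail of $a$ is a leaf, and the last does so exactly when the head is a leaf. We omit such repeats. (Leaves are needed only from Section~\ref{sec:generous} onwards.) There are no other repeats: if $f(a)=f^{-1}(a)$ for $a=(u,v)$, then this arc has head $u$ and tail $v$, so it is $\bar a$. Note that $a$ lists $b$ if and only if $b$ lists $a$.

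For an independent set $S$ of $G$ containing no leaf, let
\[
M_S(a)=\begin{cases}
f(a) & \text{if the tail of $a$ is in $S$,}\\
f^{-1}(a) & \text{if the head of $a$ is in $S$,}\\
\bar a & \text{otherwise.}
\end{cases}
\]

\begin{claim}\label{claim:forward}
If $S$ is independent and contains no leaf, then $M_S$ is a stable matching of $I(G)$ in which every agent is matched.
\end{claim}

\begin{proof}
The three cases are disjoint because $S$ is independent. The map $f$ pairs the arcs of the first case with those of the second, and reversal pairs up the arcs of the third. So $M_S$ matches every agent.

An agent who is matched cannot block with its last choice. Hence only a pair $\{a,\bar a\}$ could block. This would need both $a$ and $\bar a$ to have their heads in $S$, contrary to independence.
\end{proof}

\begin{claim}\label{claim:backward}
Every stable matching $M$ of $I(G)$ equals $M_S$ for some independent set $S$ containing no leaf.
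\end{claim}

\begin{proof}
Call an arc $a$ \emph{happy} if it has a partner whom it prefers to $\bar a$. Equivalently, its tail is not a leaf and $M(a)=f(a)$. Since $M$ is stable,
\begin{equation}\label{eq:key}
\text{if $b$ and $\bar b$ are not partners, then one of them is happy.}
\end{equation}

Suppose that $a$ is happy. Its partner $f(a)$ ranks $a$ below $\overline{f(a)}=\sigma(a)$. Thus $f(a)$ is neither happy nor matched to its reverse, and by \eqref{eq:key} the arc $\sigma(a)$ is happy. Repeating this, all arcs with the same tail as $a$ are happy.

So the happy arcs are precisely those with tail in some set $S$ of non-leaves. Each of them is matched to its image under $f$. Consequently every arc $b$ with head in $S$ is matched to $f^{-1}(b)$, and is not happy. No arc therefore has both ends in $S$, that is, $S$ is independent. Finally, an arc with neither end in $S$ is matched to its reverse by \eqref{eq:key}. Hence $M=M_S$.
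\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fc}]
The problem is in NP, as stability and the profile can be checked in polynomial time. Given a cubic graph $G$, we build $I(G)$ in polynomial time. By the two claims, its stable matchings are the matchings $M_S$ with $S$ independent. The agents who get their first choice in $M_S$ are the $3|S|$ arcs with tail in $S$. So $G$ has an independent set of size at least $K$ if and only if some stable matching of $I(G)$ has $p_1\geq 3K$.
\end{proof}

\begin{theorem}[Theorem 2 of \cite{SM}]
Rank-maximal SRI is NP-hard for lists of length at most 3.
\end{theorem}

\begin{proof}
A rank-maximal stable matching maximises $p_1$, so Theorem~\ref{thm:fc} applies.
\end{proof}

\subsection{Generous SRI with short preference lists}\label{sec:generous}

\begin{definition}
\emph{LC-DEC-SRI} asks, for an instance of SRI and an integer $K$, whether some stable matching attains the minimum regret $R$ and has $p_R\leq K$. The corresponding minimisation problem is \emph{LC-SRI}.
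\end{definition}

\begin{theorem}[Theorems 3 and 4 of \cite{SM}]\label{thm:lc}
For lists of length at most 3, LC-DEC-SRI is NP-complete, and LC-SRI and generous SRI are NP-hard.
\end{theorem}

So far, a vertex of a cubic graph causes three third choices if it is in $S$. We now arrange that it causes four if it is not.

Let $G$ be a cubic graph with $n$ vertices, and form $G^+$ by attaching four leaves to each vertex. Given a vertex $u$ of $G$, let $q_1,\dots,q_4$ be the arcs from $u$ to its leaves, numbered in their cyclic order, with indices modulo 4. In $I(G^+)$ the agents $q_i$ and $\bar q_i$ have only two entries on their lists. For every $u$ and $i$ we make the pair $\{\bar q_i,q_{i+1}\}$ acceptable by inserting the boxed entries:
\[
q_i:\quad f(q_i)\quad \boxed{\bar q_{i-1}}\quad \bar q_i
\qquad\qquad\qquad
\bar q_i:\quad q_i\quad f^{-1}(\bar q_i)\quad \boxed{q_{i+1}}
\]
These pairs are new, because $f^{-1}(\bar q_i)=\sigma^{-1}(q_i)$ is either $q_{i-1}$ or an arc of $G$. Call the resulting instance $J(G)$. It has $11n$ agents, each with a list of length 3.

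\begin{claim}\label{claim:profile}
The stable matchings of $J(G)$ are exactly the matchings $M_S$ of $I(G^+)$, where $S$ is an independent set of $G$. If $|S|=k$, then in $J(G)$
\[
p(M_S)=\langle\, 4n+3k,\ 3n-2k,\ 4n-k\,\rangle .
\]
\end{claim}

\begin{proof}
By Claims~\ref{claim:forward} and~\ref{claim:backward}, these are the stable matchings of $I(G^+)$. No new pair blocks them, as $\bar q_i$ is matched and ranks $q_{i+1}$ last. Conversely, a stable matching of $J(G)$ contains no new pair $\{\bar q_i,q_{i+1}\}$, since $\bar q_i$ would then block with $f^{-1}(\bar q_i)$, whose first choice it is. It is therefore a stable matching of $I(G^+)$.

The $3n$ arcs of $G$ contribute $\langle 3k,3n-6k,3k\rangle$ to the profile. At a vertex in $S$, each $q_i$ has its first choice and each $\bar q_i$ its second, which contributes $k\langle 4,4,0\rangle$ in all. At any other vertex of $G$, each $q_i$ is matched to $\bar q_i$, which contributes $(n-k)\langle 4,0,4\rangle$ in all. The sum is as stated.
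\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
The minimum regret of an instance that has a stable matching can be computed in polynomial time \cite{GI,FIM}, so LC-DEC-SRI is in NP. By Claim~\ref{claim:profile}, every stable matching of $J(G)$ has $p_3\geq 3n>0$, so $R=3$. By the same claim, $G$ has an independent set of size at least $K$ if and only if some stable matching of $J(G)$ has $p_3\leq 4n-K$. Both an optimal solution of LC-SRI and a generous stable matching minimise $p_3$, so finding either one decides this question.
\end{proof}

\subsection{Egalitarian SRI with short preference lists}

The instance $J(G)$ also gives the theorem of Cseh, Irving and Manlove.

\begin{theorem}[\cite{CIM}]
Egalitarian SRI is NP-hard for lists of length at most 3.
\end{theorem}

\begin{proof}
By Claim~\ref{claim:profile}, the cost of $M_S$ in $J(G)$ is $(4n+3k)+2(3n-2k)+3(4n-k)=22n-4k$, where $k=|S|$. So the least cost is at most $22n-4K$ if and only if $G$ has an independent set of size at least $K$.
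\end{proof}

\section{Approximability results}\label{sec:approx}

A $\rho$-approximation algorithm for FC-SRI runs in polynomial time and, if the instance has a stable matching, returns one with at least $1/\rho$ times the optimal number of first choices. Let $\alpha(G)$ be the largest size of an independent set of $G$. We use the following theorem of Zuckerman \cite{Zuckerman}, which builds on work of H{\aa}stad \cite{Hastad}. For any fixed $\varepsilon>0$, unless P=NP, no polynomial-time algorithm finds an independent set of size at least $\alpha(G)/n^{1-\varepsilon}$ in every $n$-vertex graph $G$.

\begin{theorem}\label{thm:approx}
Fix $0<\varepsilon<1/2$. Unless P=NP, 3-FC-SRI has no $N^{1/2-\varepsilon}$-approximation algorithm, where $N$ is the number of agents. In particular, it then has no constant-factor approximation algorithm.
\end{theorem}

\begin{proof}
Let $G$ be a graph with $n\geq 2$ vertices. Form $H$ from two disjoint copies of $G$ by adding all edges between the copies. An independent set of $H$ is just an independent set of one of the copies. Every degree in $H$ lies between $n$ and $2n$, so $H$ has no leaves and $I(H)$ has $N\leq 4n^2$ agents. The first choices in $M_S$ go to the arcs with tail in $S$, so their number lies between $n|S|$ and $2n|S|$.

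By Claim~\ref{claim:forward}, the optimum for $I(H)$ is at least $n\alpha(G)$. By Claim~\ref{claim:backward}, a $\rho$-approximation algorithm returns some $M_S$, from which we can read off $S$. Then $2n|S|\geq n\alpha(G)/\rho$, so $|S|\geq\alpha(G)/(2\rho)$. For $\rho=N^{1/2-\varepsilon}$ we have $2\rho\leq 4n^{1-2\varepsilon}\leq n^{1-\varepsilon}$ as soon as $n\geq 4^{1/\varepsilon}$. Smaller graphs can be solved by exhaustive search, so Zuckerman's theorem gives P=NP.
\end{proof}

\section{Conclusions and future work}\label{sec:future}

Taking the arcs of a graph as agents turns its independent sets of non-leaves into the stable matchings of an instance with lists of length at most 3. This correspondence gives all the NP-hardness theorems of \cite{SM} for short lists, and extends the inapproximability of FC-SRI to such lists.

Two questions are not answered by our proofs. We do not know whether the exponent $1/2$ in Theorem~\ref{thm:approx} is best possible. Also, for unbounded lists, FC-SRI is W[1]-hard in the number of first choices \cite{SM}. Our reduction does not carry this over to short lists, because the number of first choices it produces grows with the degrees of the graph.

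\appendix

\section{An example of the construction}\label{app:example}

Let $G$ be the complete graph on $\{1,2,3,4\}$. Write $uv$ for the arc $(u,v)$, and order the arcs with a given tail cyclically by increasing head. The lists of $I(G)$ are as follows.
\[
\begin{array}{rccc@{\qquad}rccc@{\qquad}rccc@{\qquad}rccc}
12: & \mathbf{31} & 21 & 24 & 21: & 32 & 12 & \mathbf{14} & 31: & 23 & 13 & \mathbf{12} & 41: & 24 & 14 & \mathbf{13}\\
13: & \mathbf{41} & 31 & 34 & 23: & 42 & \mathbf{32} & 31 & 32: & 43 & \mathbf{23} & 21 & 42: & 34 & \mathbf{24} & 23\\
14: & \mathbf{21} & 41 & 43 & 24: & 12 & \mathbf{42} & 41 & 34: & 13 & \mathbf{43} & 42 & 43: & 14 & \mathbf{34} & 32
\end{array}
\]
There are five stable matchings. The matching $M_\emptyset$ gives everyone their second choice. Each of the four single vertices gives a matching with profile $\langle 3,6,3\rangle$, and $M_{\{1\}}$ is shown in bold.

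\end{document}
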